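\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\mathcal{E}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Lp}{L_{pop}}
\newcommand{\Le}{L_{emp}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\textsc{MALTS Without Partitions:\\ A Short Proof of Generalizability, and Its Limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Parikh, Rudin and Volfovsky says that the distance metric learned by their matching method, MALTS, generalizes. It has a finite-sample part and an asymptotic part. We give a one-page argument that uses no partition of the covariate space and no notion of robustness. It proves the asymptotic part in full, with almost sure convergence and a rate. The finite-sample part is false as stated, as we show by example. We prove it, with the original error bound and a higher confidence, under one inequality among the parameters, which is tight up to a logarithmic factor. On held-out data no such condition is needed.
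\end{abstract}

\section{Introduction}

Matching estimates a treatment effect by comparing similar units, so its conclusions depend on how similarity is measured. \citet{prv}, henceforth PRV, learn this measure from data. Their main theorem (Theorem~4 in their paper) compares the average pairwise loss of the learned metric on the training sample with its average in the population. It bounds the gap with high probability, and it asserts that the gap tends to zero.

Their proof cuts the covariate space into $K$ cells and applies a concentration inequality to each of the $K^2$ pairs of cells, obtaining a property called multi-robustness. A second inequality controls the cell counts, and a three-term decomposition joins the two. The limit then requires sending three parameters to zero at compatible rates.

The first concentration step treats the metric as fixed, although it is fitted to the same sample. Table~\ref{tab:ex} gives a concrete case in which this matters. \emph{The finite-sample statement therefore cannot be proved in its stated generality, and we prove a corrected version.}

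\begin{table}[h]
\centering
\caption{The stated guarantee and the truth for the example of Section~\ref{sec:counter}, with $10^4$ units per treatment arm, one cell, very many covariates and a weak penalty.}
\label{tab:ex}
\medskip
\begin{tabular}{lcc}
\hline
 & \textbf{Total gap} & \textbf{Probability}\\ \hline
PRV, Theorem 4 & at most $1/3$ & at least $0.98$\\
Every minimizer of the MALTS objective & at least $3/4$ & at least $0.99$\\ \hline
\end{tabular}
\end{table}

Our proof rests on one observation. A stretched distance $\|Au\|$ is an average of one-dimensional distances $|\langle v,u\rangle|$, over vectors $v$ whose mean length is at most $\sqrt{\pi/2}\,\|A\|_F$. Up to this constant, a whole stretch matrix fits noise no better than a single direction does. All the metrics that MALTS might return can then be handled at once.

Sections~\ref{sec:frame} and~\ref{sec:malts} fix the setting and recall PRV's claim. Section~\ref{sec:theory} turns the observation into a bound (Theorem~\ref{th:signs}), from which generalizability follows (Theorem~\ref{th:gen}). Section~\ref{sec:counter} shows that the added condition cannot be removed. It plays no role in the proof.

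\section{Related work}

PRV's argument descends from the robustness framework of \citet{xu} and its adaptation to metric learning by \citet{bellet}. The bounds of Bellet and Habrard for penalized metrics depend on the strength of the penalty. PRV's bound does not, and our condition restores that dependence. We know of no later proof or correction of PRV's theorem.

The closest argument to ours is that of \citet{cao}, who bound the gap uniformly over a ball of matrices by pairing the sample, symmetrizing and contracting. Our Lemma~\ref{lm:error} follows their scheme. The pairing goes back to \citet{hoeffding}; see also \citet{clemencon}. Cao, Guo and Ying, like \citet{verma}, treat losses that are Lipschitz in the \emph{squared} distance, which is linear in $A^\top A$. The MALTS loss is not of this kind. More general tools are available, such as the entropy integral \citep[as in][]{jordan} and the vector contraction inequality of \citet{maurer}. They are heavier, and their direct use costs a factor that grows with the number of covariates.

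We need only scalar contraction \citep{ledoux}, for which we repeat the short proof of \citet{meir}. The Gaussian formula for the Euclidean norm is classical and also appears in \citet{maurer}. Reducing an average of homogeneous functions to a single direction is the standard way to treat two-layer networks \citep{neyshabur,bach}. Memorizing an orthonormal sample is a familiar source of counterexamples, and \citet{verma} prove dimension-dependent lower bounds for metric learning. What we add is the combination of these ideas for the MALTS loss, and a counterexample for the MALTS objective itself.

\section{Framework}\label{sec:frame}

Units $(x,y,t)$ are drawn i.i.d.\ from a law on $\mathcal X\times\mathcal Y\times\{T,C\}$. Here $\mathcal X$ is compact, $|y|\le C_y$, and both arms have positive probability. Finite-sample statements are conditional on the treatment labels. The two arms are then independent i.i.d.\ samples of sizes $n_T,n_C\ge1$. Within an arm we write $z=(x,y)$.

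For two covariate vectors $x,x'$, let $u$ be the difference of their continuous parts, and let $h\in\{0,1\}^{p_d}$ mark the discrete covariates on which they disagree. A metric is specified by $M=(A,w)$, with $A$ a matrix and $w$ a vector of nonnegative weights:
\[
d_M(x,x')=\|Au\|+\langle w,h\rangle,\qquad \|M\|_F^2=\|A\|_F^2+\|w\|^2 .
\]
Vector norms are Euclidean. Put $D=\sup\|u\|+\sqrt{p_d}$. Without discrete covariates, $D$ is the diameter of $\mathcal X$.

\subsection{Treatment Effects Under a Fixed Metric}

PRV's Theorem~1 concerns a given metric and is logically separate from their main theorem. We record it for completeness. Assume ignorability, and suppose that in each arm the conditional mean outcomes at points within distance $a$ differ by at most $\delta(a)$. Let $\tau(x)$ be the conditional average treatment effect. Let $\hat\tau(x)$ be the difference in mean outcome between the treated and control units within distance $a$ of $x$, and let $\kappa\ge1$ be the size of the smaller group.

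\begin{theorem}\label{th:cate}
\textbf{(Treatment effect bound)} Given the covariates and treatments, for $\alpha>2\delta(a)$,
\[
P\big(|\hat\tau(x)-\tau(x)|\ge\alpha\big)\le2\exp\big(-\kappa(\alpha/2-\delta(a))^2/C_y^2\big).
\]
\end{theorem}

The proof is in Appendix~A. PRV have the prefactor $4$ and the denominator $2C_y$, where their use of Hoeffding's inequality gives $2C_y^2$. Theorem~\ref{th:cate} implies the latter version, and implies the printed one when $C_y\le2$.

\section{The MALTS Objective and Its Stated Guarantee}\label{sec:malts}

For a penalty $c>0$, MALTS returns a minimizer $\Mh$ of
\begin{equation}\label{eq:obj}
c\|M\|_F+\Delta_T(M)+\Delta_C(M),\qquad
\Delta_t(M)=\frac1{n_t}\sum_i\left|\frac{\sum_l e^{-d_M(x_i,x_l)}(y_i-y_l)}{\sum_l e^{-d_M(x_i,x_l)}}\right|,
\end{equation}
where $i$ and $l$ run over arm $t$. Everything below holds whether or not $A$ is required to be diagonal.

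\medskip\noindent\textbf{Losses.} Define
\[
\ell_M(z,z')=e^{-d_M(x,x')}|y-y'|,\qquad
\Le^t(M)=\frac1{n_t^2}\sum_{i,l}\ell_M(z_i,z_l),\qquad
\Lp^t(M)=\E\,\ell_M(z,z'),
\]
where the expectation is over two independent units from arm $t$. The gap in that arm is $G_t(M)=|\Lp^t(M)-\Le^t(M)|$. PRV's constant $B$ is the largest possible loss. Taking $x=x'$ shows that $B=\sup|y-y'|$ for every $M$. We assume $B>0$.

\medskip\noindent\textbf{The claim.} Choose $\gamma>0$, $\beta\ge0$ and $\eps\in(0,1)$. Let $K$ be the $\gamma$-covering number of $\mathcal X$. Partition $\mathcal X$ into $K$ corresponding cells, and let $\rho_t$ be the least number of arm-$t$ units in a cell. PRV's Theorem~4 asserts that
\begin{equation}\label{eq:prv}
\sum_t G_t(\Mh)\le4\beta+\sum_t2B\sqrt{\frac{2K\ln2+2\ln(1/\eps)}{n_t}}
\end{equation}
with probability at least
\begin{equation}\label{eq:conf}
q=(1-\eps)^2\left(1-\exp\Big(-\frac{\beta^2\rho_t^2}{K^2n_tB^2}\Big)\right)^{2K^2},
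\end{equation}
and that $\sum_tG_t(\Mh)\to0$ as $n=n_T+n_C\to\infty$. They leave the arm in \eqref{eq:conf} unspecified, and nothing below depends on the choice.

\section{Generalization of MALTS}\label{sec:theory}

We first confine the learned metric to a ball, and then show that the losses in this ball correlate only weakly with random signs. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

\medskip\noindent\textbf{The learned metric lies in a ball.} The number $\Delta_t(0)$ is the mean absolute deviation of the outcomes in arm $t$. It is at most their standard deviation, hence at most $B/2$. Comparing $\Mh$ with $0$ in \eqref{eq:obj}, as PRV do, gives
\[
\|\Mh\|_F\le R:=B/c .
\]
This is the only property of $\Mh$ used in this section. From now on, $\sup_M$ ranges over $\|M\|_F\le R$.

\medskip\noindent\textbf{Contraction.} If bounded functions on a set satisfy $|\phi_i(\theta)-\phi_i(\theta')|\le|\psi_i(\theta)-\psi_i(\theta')|$ for all $i,\theta,\theta'$, then
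\begin{equation}\label{eq:contr}
\E\sup_\theta\sum_i\sigma_i\phi_i(\theta)\le\E\sup_\theta\sum_i\sigma_i\psi_i(\theta).
\end{equation}
Indeed, fix all signs but $\sigma_i$, and let $F$ be the sum of the other terms. Averaging over $\sigma_i$ gives
$\frac12\sup_{\theta,\theta'}\{F(\theta)+F(\theta')+|\phi_i(\theta)-\phi_i(\theta')|\}$.
This does not decrease when $\psi_i$ replaces $\phi_i$. Make the replacement for each $i$ in turn.

\begin{theorem}\label{th:signs}
\textbf{(Bounded stretches cannot fit random signs)} For any $k$ pairs $P_i=(z_i,z_i')$,
\[
\E\sup_M\sum_{i=1}^k\sigma_i\ell_M(P_i)\le\sqrt{\pi/2}\;BRD\sqrt k .
\]
\end{theorem}

\noindent\textbf{Proof (Theorem~\ref{th:signs}).} The map $s\mapsto|y_i-y_i'|e^{-s}$ is $B$-Lipschitz on $[0,\infty)$. By \eqref{eq:contr}, the left side is at most
\[
B\;\E\sup_M\sum_i\sigma_i\big(\|Au_i\|+\langle w,h_i\rangle\big).
\]
Let $S=\sup_{\|v\|\le1}\sum_i\sigma_i|\langle v,u_i\rangle|\ge0$, and let $g$ be a standard Gaussian vector. Since $\langle A^\top g,u\rangle$ is centered normal with variance $\|Au\|^2$, and $\E\|A^\top g\|^2=\|A\|_F^2$,
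\[
\sum_i\sigma_i\|Au_i\|
=\sqrt{\pi/2}\;\E_g\sum_i\sigma_i|\langle A^\top g,u_i\rangle|
\le\sqrt{\pi/2}\;S\,\E_g\|A^\top g\|
\le\sqrt{\pi/2}\;RS .
\]
A second use of \eqref{eq:contr} removes the absolute values from $S$, so
\[
\E S\le\E\Big\|\sum_i\sigma_iu_i\Big\|\le\Big(\sum_i\|u_i\|^2\Big)^{1/2}\le\sqrt k\,\sup\|u\| .
\]
The discrete part contributes at most $R\,\E\|\sum_i\sigma_ih_i\|\le R\sqrt{kp_d}$. Add the two parts.\done

One concentration inequality converts this into an error bound, and the main theorem follows by arithmetic. Both proofs are in Appendix~A.

\begin{lemma}\label{lm:error}
\textbf{(Uniform error bound)} Let arm $t$ have $m$ units. With probability at least $1-\eps$,
\[
\sup_MG_t(M)\le\frac Bm+\frac B{\sqrt m}\Big(5RD+\sqrt{2\ln(2/\eps)}\Big).
\]
For a single fixed $M$, of any norm, the same holds without the term $5RD$.
\end{lemma}

\begin{theorem}\label{th:gen}
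\textbf{(The learned metric generalizes)}
\begin{enumerate}
\item Finite samples. Inequality \eqref{eq:prv} holds with probability at least $(1-\eps)^2\ge q$, provided that
\begin{equation}\label{eq:cond}
\frac{10BD}{c}\le\sqrt K+\frac{4\beta\sqrt{n_t}}{B}\qquad\text{for both arms } t.
\end{equation}
\item Held-out data. If the metric is learned from data independent of the sample on which $G_t$ is computed, the same conclusion holds without \eqref{eq:cond}.
\item The limit. For every fixed $c>0$, almost surely $\sum_tG_t(\Mh)=O\big(\sqrt{(\ln n)/n}\big)\to0$.
\end{enumerate}
\end{theorem}

Either term on the right of \eqref{eq:cond} can suffice alone. If the cover is fine enough that $K\ge100(BD/c)^2$, then PRV's claim holds for every $\beta$ and every sample size. For an arbitrary cover and $\beta>0$, it holds once both $n_t\ge(5B^2D/(2c\beta))^2$. For $\beta=0$ their claim is empty, since $q=0$.

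\section{A Counterexample}\label{sec:counter}

When \eqref{eq:cond} fails, MALTS can memorize pure noise. The example has a compact convex covariate space, a law of full support, bounded outcomes and randomized treatment, so it meets PRV's assumptions.

\subsection{Data Generation Process}

Let $\mathcal X=\{a\in\mathbb R^p:\|a\|\le1\}\times[0,p^{-1/2}]$, with all covariates treated as continuous, and let $\mathcal Y=\{0,1\}$. Then $B=1$ and $D\le\sqrt5$. Write $x=(a,s)$, and draw $a,s,y,t$ independently as follows. With probability $1-1/p$ the vector $a$ is a uniformly chosen coordinate vector, and otherwise it is uniform in the ball. The variables $s$, $y$ and $t$ are uniform on their ranges. Take $m$ units in each arm, and set
\[
1/c=R=5\sqrt m\,\ln(100m).
\]

\begin{theorem}\label{th:counter}
\textbf{(MALTS can overfit)} If $p\ge5000R^2$, then with probability at least $1-3m^2/p$ every minimizer of \eqref{eq:obj} satisfies $\sum_tG_t(\Mh)\ge3/4$.
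\end{theorem}

\noindent\textbf{Proof (Theorem~\ref{th:counter}).} By a union bound, $a_1,\dots,a_{2m}$ are distinct coordinate vectors except with probability $\big(2m+\binom{2m}2\big)/p\le3m^2/p$. Suppose that they are. Let $M^*$ be diagonal, with entry $\ln(100m)/\sqrt2$ at these $2m$ coordinates and $0$ elsewhere. Then $c\|M^*\|_F=0.2$, and $e^{-d_{M^*}(x_i,x_l)}=1/(100m)$ for $i\ne l$. Thus $\Delta_t(M^*)\le0.01$, and the minimum of \eqref{eq:obj} is at most $0.22$.

Because the outcomes are binary, there is no cancellation among the terms $y_i-y_l$ for a fixed $i$. Each denominator in \eqref{eq:obj} is at most $m$. Hence $\Le^t\le\Delta_t$, and $\sum_t\Le^t(\Mh)\le0.22$.

The covariance matrix of $x$ is at most $I/p$, so $\E\|M(x-x')\|^2\le2R^2/p$ whenever $\|M\|_F\le R$. Since $\E|y-y'|=1/2$ and $y$ is independent of $x$, every such $M$ satisfies
\[
\sum_t\Lp^t(M)=\E\,e^{-\|M(x-x')\|}\ge1-R\sqrt{2/p}\ge0.98 .
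\]
This applies to $\Mh$, and $0.98-0.22>3/4$.\done

\subsection{Comparison with the Stated Guarantee}

\noindent\textbf{One cell.} Take $\gamma=2$, so that $K=1$ and $\rho_t=m$. With $m=10^4$, $\beta=0.05$ and $\eps=0.01$, the right side of \eqref{eq:prv} is below $1/3$, and $q=0.99^2(1-e^{-25})^2>0.98$. Theorem~\ref{th:counter} with $p=10^{12}$ gives Table~\ref{tab:ex}. The example also contradicts PRV's multi-robustness theorem (their Theorem~2), which here asserts $G_t(\Mh)\le0.05$ with probability at least $1-e^{-25}$.

\medskip\noindent\textbf{Any number of cells.} Given $K\le p$, put $r=p^{-1/2}/(2K)$ and $\gamma=\sqrt{1+r^2}$. The $K$ centers $(0,(2j-1)r)$ form a $\gamma$-cover, whose cells are slabs in $s$. Fewer centers do not suffice. Indeed, there would be a unit vector $a$ orthogonal to all their first components, and an $s$ farther than $r$ from all their second components, and $(a,s)$ would be uncovered. So the covering number is $K$.

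Take $m=200K$, $\beta=0.05$ and $\eps=1/2$. The right side of \eqref{eq:prv} is below $0.68$, so the probability of \eqref{eq:prv} tends to $0$ as $p\to\infty$. This remains true given the cell counts, which are independent of the $a_i$. Yet $q$ does not depend on $p$, and it is positive whenever each cell contains units of both arms. The claim thus fails for every $K$. In these examples the left side of \eqref{eq:cond} is $O(\sqrt K\ln(2K))$, so the condition cannot be relaxed by more than a factor $O(\ln(2K))$.

\section{Conclusion and Discussion}

The generalizability of MALTS follows from two facts: the penalty bounds the Frobenius norm, and a Euclidean norm is an average of one-dimensional projections. The number of cells enters only in the final comparison with PRV's formula.

The counterexample uses an enormous dimension and a very weak penalty. It limits what can be claimed about the training loss, and it does not contradict PRV's experiments. Their procedure matches on a separate estimation set, where their inequality holds for all parameter values.

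\section*{Appendix A}

Beyond elementary probability, we quote only the inequality of \citet{mcd}. If $\Phi$ is a function of independent variables, and changing the $i$th variable changes $\Phi$ by at most $b_i$, then $P(\Phi\ge\E\Phi+s)\le\exp(-2s^2/\sum_ib_i^2)$ for $s>0$.

\medskip\noindent\textbf{Proof (Lemma~\ref{lm:error}).} We drop the index $t$, and assume $m\ge2$ since $G\le B$. The loss vanishes on the diagonal, so $\E\Le=(1-1/m)\Lp$, which is within $B/m$ of $\Lp$. Put
\[
\Phi_\pm=\sup_M\pm\big(\Le(M)-\E\Le(M)\big).
\]
Changing one unit changes $\Phi_\pm$ by at most $2B/m$. By McDiarmid's inequality, with probability at least $1-\eps$ we have $\Phi_\pm\le\E\Phi_\pm+B\sqrt{2\ln(2/\eps)/m}$ for both signs. If the supremum is over a single $M$, then $\E\Phi_\pm=0$ and we are done. For the ball, it remains to show that $\E\Phi_\pm\le5BRD/\sqrt m$.

Let $k=\lfloor m/2\rfloor\ge m/3$ and $P_i=(z_{2i-1},z_{2i})$, and let $P_1',\dots,P_k'$ be an independent copy of these pairs. The difference $\Le-\E\Le$ is $(1-1/m)$ times the average, over all orderings of the sample, of $\frac1k\sum_i\big(\ell_M(P_i)-\E\ell_M(P_i')\big)$. Moving this average and the inner expectation outside the supremum gives
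\[
\E\Phi_\pm
\le\frac1k\,\E\sup_M\pm\sum_i\big(\ell_M(P_i)-\ell_M(P_i')\big)
=\frac1k\,\E\sup_M\sum_i\sigma_i\big(\ell_M(P_i)-\ell_M(P_i')\big).
\]
The equality holds because exchanging any $P_i$ with $P_i'$ preserves the joint law. Split the last supremum in two and apply Theorem~\ref{th:signs} to each half. The result is at most $\sqrt{2\pi/k}\;BRD\le5BRD/\sqrt m$.\done

\noindent\textbf{Proof (Theorem~\ref{th:gen}).} Let $\lambda=\sqrt{2K\ln2+2\ln(1/\eps)}$, which is at least $\sqrt K$ and at least $\sqrt{2\ln(2/\eps)}$. We claim that an arm with $m$ units satisfies
\[
\sup_MG_t(M)\le2\beta+2B\lambda/\sqrt m
\]
with probability at least $1-\eps$. For $m<4$ this follows from $G_t\le B$. For $m\ge4$ it follows from Lemma~\ref{lm:error}, because \eqref{eq:cond} gives
\[
\frac1{\sqrt m}+5RD\le\frac12+\frac{\sqrt K}2+\frac{2\beta\sqrt m}B\le\lambda+\frac{2\beta\sqrt m}B .
\]
The ball is deterministic, so the events for the two arms are independent. Adding the two bounds at $M=\Mh$ proves part~1. For part~2, condition on the metric and repeat the argument with the fixed-$M$ form of the lemma.

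For part~3, use Lemma~\ref{lm:error} with $\eps=n^{-2}$. By the Borel--Cantelli lemma, almost surely its bound holds in both arms for all large $n$. Since $n_t/n$ almost surely has a positive limit, that bound is $O(\sqrt{(\ln n)/n})$.\done

\noindent\textbf{Proof (Theorem~\ref{th:cate}).} The bias of $\hat\tau(x)$ is at most $2\delta(a)$. Changing an outcome in a group of size $j$ changes $\hat\tau(x)$ by at most $2C_y/j$, so $\sum_ib_i^2\le8C_y^2/\kappa$. Apply McDiarmid's inequality to $\pm\hat\tau(x)$ with $s=\alpha-2\delta(a)$.\done

\end{document}
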